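# A SHORT PROOF OF MESH INDEPENDENCE AND FAST LOCAL CONVERGENCE OF A PRIMAL-DUAL ACTIVE-SET METHOD FOR MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Hintermüller's mesh-independence theorem for linear-quadratic elliptic control problems with mixed control-state constraints. Under strict complementarity, and for a Galerkin discretization satisfying his consistency and smoothing assumptions, the primal-dual active-set method attains any prescribed q-linear rate on balls of a common radius for all sufficiently fine meshes. The proof rests on one estimate: by convexity, the contraction factor of a step is controlled by the measure of the set on which the active sets were predicted wrongly. The same estimate gives locally superlinear convergence in function space, for which strict complementarity is not required.

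2020 *Mathematics subject classification*: primary 65K05; secondary 49M15, 90C33.

*Keywords and phrases*: active-set strategy, mesh independence, mixed control-state constraints, semismooth Newton method.

## 1. Introduction

This note concerns the optimal control problem

$$
\left.\begin{array}{ll}
\text{minimize} & \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\[2pt]
\text{subject to} & Ay=u+f,\qquad a\le cu+y\le b\quad\text{a.e. in }\Omega.
\end{array}\right\}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded domain, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$. The linear elliptic operator $A:H_0^1(\Omega)\to H^{-1}(\Omega)$ is bounded and coercive, but need not be symmetric. The data satisfy $\alpha>0$, $y_d\in L^2(\Omega)$, $f\in H^{-1}(\Omega)$ and $c\in L^\infty(\Omega)$ with $c\ge\epsilon_c>0$. The bounds $a<b$ belong to $L^q(\Omega)$ for some $q>2$. Such problems arise from the Lavrentiev regularization of pure state constraints. Without regularization, the iteration counts of active-set methods are observed to grow under mesh refinement [8].

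Hintermüller [3] applied the primal-dual active-set method [2, 4] to (1.1). He proved that it converges locally superlinearly [3, Theorem 3.6] and, as his main result, that its local convergence is mesh independent under strict complementarity and assumptions on the discretization [3, Theorem 4.4]. Mesh independence of Newton's method for smooth equations is treated in [1]. The semismooth case is due to Hintermüller and Ulbrich [6]; see [5] for nonlinear problems with mixed constraints and [11] for further developments.

The argument in [3] has three layers. The Newton maps are inverted by block elimination. The linearization errors of the max- and min-terms are then bounded uniformly in the mesh size, by splitting $\Omega$ into level sets with several coupled tolerances. Finally, the abstract result [6, Theorem 3] is invoked.

We replace these layers by one observation. Wherever the active sets are predicted correctly, the next iterate has either the exact multiplier or the exact value of $cu+y$, so the product of these two errors vanishes. By convexity, the integral of this product controls the squared error of the control. Hence only the wrongly classified set contributes. This gives both the solvability of a step and an explicit contraction factor (Lemma 3.1). It remains to see that this set has small measure, which follows from dominated convergence. No result on semismoothness or on Newton's method is used.

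The reduced equation and the weight $\sigma=\alpha c^{-2}$ below are taken from [3]. The use of an $L^2$–$L^q$ norm gap and of Hölder's inequality on a small set comes from [4, 6, 10]. Schiela [9] shortened the proof of superlinear convergence by a pointwise continuity argument, and our limit arguments are in the same spirit. Testing the difference of two optimality systems with the error is standard in error analysis; see, for example, [7, Theorem 2.3]. Our contribution is to localize this test to the wrongly classified set and to derive both theorems from it.

Section 2 sets up the continuous and discrete problems together. Section 3 contains the one-step estimate and superlinear convergence. Mesh independence is proved in Section 4, where the hypotheses are also compared with those of [3].

## 2. First-order optimality system

For a mesh size $h>0$, let $U_h$ be the space of piecewise constant functions on a subdivision of $\Omega$, endowed with the $L^2$-norm. Let $\Pi_h$ be the $L^2$-projection onto $U_h$, and let $Y_h\subset H_0^1(\Omega)$ be finite dimensional. The discrete data are $f_h\in H^{-1}(\Omega)$, $y_{d,h}\in L^2(\Omega)$ and $a_h,b_h,c_h\in U_h$, with $a_h\le b_h$ and $0<c_h\le\bar c$. The constant $\bar c\ge\|c\|_{L^\infty}$ does not depend on $h$.

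*The value $h=0$ stands for the continuous problem*: $U_0=L^2(\Omega)$, $Y_0=H_0^1(\Omega)$, $\Pi_0=\mathrm{id}$, and the data are those of (1.1). The index $0$ is usually omitted.

For $u\in U_h$, the state $y_h(u)\in Y_h$ solves $\langle Ay,\varphi\rangle=(u,\varphi)+\langle f_h,\varphi\rangle$ for all $\varphi\in Y_h$. The problem at level $h\ge0$ is

$$
\left.\begin{array}{ll}
\text{minimize} & J_h(u):=\frac12\|R_hy_h(u)-y_{d,h}\|^2+\frac\alpha2\|u\|^2\quad\text{over }u\in U_h,\\[2pt]
\text{subject to} & a_h\le v_h(u):=c_hu+\Pi_hy_h(u)\le b_h,
\end{array}\right\}\tag{2.1}
$$

where $R_h$ is either $\mathrm{id}$ or $\Pi_h$. The second choice corresponds to the scheme of [3, Section 5].

Define the adjoint state $p=p_h(u)\in Y_h$ and the multiplier $\lambda=\lambda_h(u)\in U_h$ by

$$
\langle A\varphi,p\rangle+(\lambda,\varphi)+(R_hy_h(u)-y_{d,h},R_h\varphi)=0\quad\forall\varphi\in Y_h,
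\qquad \lambda=c_h^{-1}(\Pi_hp-\alpha u).\tag{2.2}
$$

This system is uniquely solvable, since eliminating $\lambda$ leaves the coercive form $\langle A\varphi,p\rangle+(c_h^{-1}\Pi_hp,\Pi_h\varphi)$. With $\sigma_h:=\alpha c_h^{-2}$, put

$$
\begin{aligned}
\ell_h(u)&:=\lambda_h(u)+\sigma_hv_h(u)=c_h^{-1}\Pi_hp_h(u)+\sigma_h\Pi_hy_h(u),\\
N_h(t)&:=\min(0,t-\sigma_ha_h)+\max(0,t-\sigma_hb_h),\\
\mathscr F_h(u)&:=\lambda_h(u)-N_h(\ell_h(u)).
\end{aligned}\tag{2.3}
$$

Thus $\mathscr F_h$ is the map in [3, (3.9) and (4.6)]. At each point of $\Omega$, the function $N_h$ is continuous and piecewise affine in $t$, with slopes $1,0,1$ and *breakpoints* $\sigma_ha_h$ and $\sigma_hb_h$.

The maps $\lambda_h,v_h,\ell_h$ are affine. We denote their linear parts by $\Lambda_h,F_h,L_h$, so that

$$L_h=\Lambda_h+\sigma_hF_h.\tag{2.4}$$

For $h=0$, the linear parts of $y$ and $p$ are bounded from $L^2(\Omega)$ to $H_0^1(\Omega)$. By the Rellich theorem, $L$ and $\Lambda+\alpha c^{-1}\mathrm{id}$ are therefore compact on $L^2(\Omega)$. By the Sobolev theorem, $L:L^2(\Omega)\to L^q(\Omega)$ is bounded for all $q>2$ close enough to $2$.

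**PROPOSITION 2.1.** *For every $h\ge0$, problem (2.1) has a unique solution $\bar u_h$, and this is the unique zero of $\mathscr F_h$. Moreover,*

$$\alpha\|w\|^2\le-(\Lambda_hw,F_hw)\qquad\text{for all }w\in U_h.\tag{2.5}$$

**PROOF.** Let $z=y_h(u+w)-y_h(u)$, so that $\langle Az,\varphi\rangle=(w,\varphi)$ on $Y_h$. Taking $\varphi=z$ in (2.2) gives

$$J_h'(u)w=-(w,p)-(\lambda,z)+\alpha(u,w)=-(\lambda_h(u),F_hw).$$

A second differentiation in the direction $w$ gives $\|R_hz\|^2+\alpha\|w\|^2=-(\Lambda_hw,F_hw)$, and hence (2.5).

Since $(F_hw,w)=(c_hw,w)+\langle Az,z\rangle$, the operator $F_h$ is coercive and thus invertible. In the variable $v=v_h(u)$, we are therefore minimizing a uniformly convex quadratic functional with gradient $-\lambda$ over the box $a_h\le v\le b_h$. Its unique minimizer is characterized by the condition that $v$ is the pointwise projection of $v+\sigma_h^{-1}\lambda$ onto $[a_h,b_h]$. After multiplication by $\sigma_h$, this reads $\sigma_hv=\ell_h(u)-N_h(\ell_h(u))$, that is, $\mathscr F_h(u)=0$. □

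## 3. Primal-dual active-set method

We admit the whole class of Newton maps considered in [3]. Fix real numbers $m_l\le m_u$. A *slope at* $u\in U_h$ is a function $m=m_a+m_b$, where $m_a,m_b\in U_h$ satisfy

$$
m_a\in\begin{cases}\{1\},&\ell_h(u)<\sigma_ha_h,\\ [m_l,m_u],&\ell_h(u)=\sigma_ha_h,\\ \{0\},&\ell_h(u)>\sigma_ha_h,\end{cases}
\qquad
m_b\in\begin{cases}\{0\},&\ell_h(u)<\sigma_hb_h,\\ [m_l,m_u],&\ell_h(u)=\sigma_hb_h,\\ \{1\},&\ell_h(u)>\sigma_hb_h.\end{cases}
$$

The associated Newton map is $\mathscr G_h(u):=\Lambda_h-mL_h$. With $M:=1+2\max(|m_l|,|m_u|)$, we have

$$|m-\mu|\le M\qquad\text{for all }\mu\in[0,1].\tag{3.1}$$

**ALGORITHM 1.** Start from $u_h^0\in U_h$. For $k=0,1,\dots$, take any slope at $u_h^k$ and solve

$$\mathscr G_h(u_h^k)(u_h^{k+1}-u_h^k)=-\mathscr F_h(u_h^k).$$

For $m_l=m_u=0$ this is the primal-dual active-set method. Indeed, the step from $u$ to $u^+$ then prescribes $v_h(u^+)=a_h$ on $\{\ell_h(u)<\sigma_ha_h\}$, $v_h(u^+)=b_h$ on $\{\ell_h(u)>\sigma_hb_h\}$, and $\lambda_h(u^+)=0$ elsewhere.

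Given $u\in U_h$ and a slope $m$ at $u$, define

$$
\begin{aligned}
r&:=N_h(\ell_h(u))-N_h(\ell_h(\bar u_h))-mL_h(u-\bar u_h),\\
D=D_h(u,m)&:=\{r\ne0\}\cup\{m\notin\{0,1\}\}.
\end{aligned}
$$

A point is not in $D$ if the values of $\ell_h(u)$ and $\ell_h(\bar u_h)$ there lie in the same one of the open intervals into which the breakpoints divide $\mathbb R$.

**LEMMA 3.1.** *Let $h\ge0$, $2<q<\infty$ and $\|L_h\|_{L^2\to L^q}\le K$. If*

$$\eta:=\alpha^{-1}\bar c\,MK\,|D|^{1/2-1/q}<1,$$

*then $\mathscr G_h(u)$ is invertible, and $u^+:=u-\mathscr G_h(u)^{-1}\mathscr F_h(u)$ satisfies*

$$\|u^+-\bar u_h\|\le\frac{\eta}{1-\eta}\,\|u-\bar u_h\|.$$

**PROOF.** Write $\mathscr G=\mathscr G_h(u)$. Hölder's inequality gives

$$\alpha^{-1}\bar c\,M\|L_hw\|_{L^2(D)}\le\eta\|w\|\qquad\text{for all }w\in U_h.\tag{3.2}$$

Consider any $w\in U_h$ for which $s:=\mathscr Gw$ vanishes outside $D$. By (2.4),

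$$\Lambda_hw=s+mL_hw,\qquad\sigma_hF_hw=-s+(1-m)L_hw.$$

At each point outside $D$, one of these two functions is zero. On $D$, both are bounded in modulus by $|s|+M|L_hw|$. Since $\sigma_h^{-1}\le\bar c^2/\alpha$, inequality (2.5) yields

$$\alpha\|w\|^2\le\frac{\bar c^2}{\alpha}\int_D\bigl(|s|+M|L_hw|\bigr)^2\,dx.$$

Taking square roots and using (3.2), we obtain

$$(1-\eta)\|w\|\le\alpha^{-1}\bar c\,\|s\|.\tag{3.3}$$

The case $s=0$ shows that $\mathscr G$ is injective. For $h>0$ it is then invertible because $U_h$ is finite dimensional. For $h=0$ the Fredholm alternative applies, because $\mathscr G$ is a compact perturbation of $-\alpha c^{-1}\mathrm{id}$.

From $\mathscr F_h(\bar u_h)=0$ and the definition of $r$ we get

$$\mathscr G(u^+-\bar u_h)=\mathscr G(u-\bar u_h)-\mathscr F_h(u)+\mathscr F_h(\bar u_h)=r.\tag{3.4}$$

The difference quotients of $N_h$ lie in $[0,1]$, so (3.1) implies

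$$|r|\le M\chi_D\,|L_h(u-\bar u_h)|,\tag{3.5}$$

where $\chi_D$ is the characteristic function of $D$. We may thus take $w=u^+-\bar u_h$ and $s=r$ in (3.3). By (3.5) and (3.2), its right-hand side is at most $\eta\|u-\bar u_h\|$. □

**THEOREM 3.2.** *Let $h=0$ and $m_l=m_u=0$. If $\|u^0-\bar u\|$ is sufficiently small, then Algorithm 1 is well defined, and $(y(u^k),u^k)$ converges q-superlinearly in $H_0^1(\Omega)\times L^2(\Omega)$ to the solution of (1.1).*

**PROOF.** Let $u_j\to\bar u$ in $L^2(\Omega)$. The slopes $m_j$ at $u_j$ take only the values $0$ and $1$. Along a subsequence, $\ell(u_j)\to\ell(\bar u)$ almost everywhere. Fix a point of convergence. For large $j$, either the two values coincide, or $\ell(u_j)$ is not a breakpoint and $N$ is affine between them with slope $m_j$. In both cases the point is not in $D(u_j,m_j)$. By dominated convergence, $|D(u_j,m_j)|\to0$ along the subsequence.

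As the sequence was arbitrary, $\eta\to0$ as $u\to\bar u$. By Lemma 3.1, the iteration at least halves the error on a small ball about $\bar u$, and its contraction factors tend to zero. The assertion for the pairs follows from $\|y(u)-y(\bar u)\|_{H_0^1}\le C\|u-\bar u\|$. □

## 4. Mesh independence

Write $\ell_h(u)=L_hu+g_h$. We use the following part of [3, Assumption 1].

**ASSUMPTION 1.** *There are $q>2$ and $K>0$ such that $\|L_h\|_{L^2\to L^q}\le K$ for $h>0$ and, as $h\to0^+$,*

$$g_h\to g,\qquad L_h\bar u_h\to L\bar u,\qquad c_h^{-2}a_h\to c^{-2}a,\qquad c_h^{-2}b_h\to c^{-2}b\qquad\text{in }L^q(\Omega).$$

After decreasing $q$ and increasing $K$, we may suppose that $q<\infty$ and that the bound on $L_h$ also holds for $h=0$.

**THEOREM 4.1.** *Let the discretization (2.1) satisfy Assumption 1, and suppose that strict complementarity holds:*

$$|\{\ell(\bar u)=\alpha c^{-2}a\}|=|\{\ell(\bar u)=\alpha c^{-2}b\}|=0.\tag{4.1}$$

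*Then for every $\theta\in(0,1)$ there are $\bar\delta,\bar h>0$ with the following property. If $0\le h\le\bar h$ and $\|u_h^0-\bar u_h\|\le\bar\delta$, then Algorithm 1 is well defined for every choice of slopes, and*

$$\|u_h^{k+1}-\bar u_h\|\le\theta\,\|u_h^k-\bar u_h\|\qquad\text{for all }k\in\mathbb N_0.$$

*In particular, the continuous iteration and the discrete iterations share the rate $\theta$ and the radius $\bar\delta$.*

**PROOF.** Choose $\epsilon>0$ so that $|D|\le\epsilon$ implies $\eta\le\theta/(1+\theta)$. It suffices to find $\bar\delta,\bar h>0$ such that $|D_h(u,m)|\le\epsilon$ whenever $0\le h\le\bar h$, $\|u-\bar u_h\|\le\bar\delta$ and $m$ is a slope at $u$. The theorem then follows from Lemma 3.1 by induction on $k$.

Suppose that no such pair exists. Then there are $h_j\to0$ (possibly $h_j=0$), controls $u_j\in U_{h_j}$ and slopes $m_j$ with

$$\|u_j-\bar u_{h_j}\|\to0,\qquad|D_j|>\epsilon,\qquad\text{where }D_j:=D_{h_j}(u_j,m_j).$$

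By Assumption 1,

$$\ell_{h_j}(\bar u_{h_j})\to\ell(\bar u),\qquad\ell_{h_j}(u_j)\to\ell(\bar u),\qquad\sigma_{h_j}a_{h_j}\to\sigma a,\qquad\sigma_{h_j}b_{h_j}\to\sigma b$$

in $L^q(\Omega)$, and hence almost everywhere along a subsequence. By (4.1), at almost every point $\ell(\bar u)$ differs from both limiting breakpoints. So for large $j$, the values of $\ell_{h_j}(u_j)$ and $\ell_{h_j}(\bar u_{h_j})$ at that point lie strictly on the same side of each breakpoint of $N_{h_j}$, and the point is not in $D_j$. Dominated convergence gives $|D_j|\to0$ along the subsequence, a contradiction. □

The proof is now complete. The remaining two remarks only compare the hypotheses with those of [3].

**REMARK 1.** Theorem 4.4 of [3] assumes in addition that $\bar u_h\to\bar u$ and that the discrete adjoint states are consistent. Neither assumption was needed here.

Section 4 of [3] leaves the choice of an appropriate finite element scheme open. Our argument also covers schemes other than (2.1) under the usual stability hypothesis. Let $\lambda_h,\ell_h:U_h\to U_h$ be arbitrary affine maps for $h>0$, and let $\bar u_h$ be a zero of $\mathscr F_h=\lambda_h-N_h\circ\ell_h$. Suppose that Assumption 1 and (4.1) hold, and that $\|\mathscr G_h(u)^{-1}\|\le C$ on balls of a fixed radius about $\bar u_h$, uniformly in $h$. Then (3.4) and (3.5) give directly

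$$\|u^+-\bar u_h\|\le CMK|D|^{1/2-1/q}\|u-\bar u_h\|,$$

and the proof of Theorem 4.1 applies with this bound in place of Lemma 3.1 for $h>0$.

**REMARK 2.** Some requirement on the scheme, such as (2.1) or the stability in Remark 1, is indispensable: the convergence assumptions of [3] do not suffice for arbitrary affine maps.

Take $A=-\Delta$, $f=y_d=0$ and $\alpha=c=b=-a=1$ on all levels. Then $\bar u=0$ and (4.1) holds. The operator $\Lambda=-(\mathrm{id}+A^{-1})^{-1}(\mathrm{id}+A^{-2})$ is negative definite. Let $\chi$ be the characteristic function of one mesh cell, of measure $\tau\to0$, and define the artificial scheme

$$\lambda_h(u)=(1-\chi)\Pi_h\Lambda\bigl((1-\chi)u\bigr)-\tau^{1-1/q}\chi u,\qquad\ell_h(u)=\tau^{-1/q}\chi\int_\Omega u\,dx.$$

Any zero of $\mathscr F_h$, and the result of any Newton step, vanishes off the cell, and so has the form $t\,\tau^{1/q-1}\chi$. A zero satisfies $t+N(t)=0$, whence $\bar u_h=0$. Assumption 1 holds with $K=|\Omega|^{1/2}$. The adjoint states $u_h+\lambda_h(u_h)$ converge to $p(u)$ in $L^2(\Omega)$ whenever $u_h\to u$. Yet the step from the constant $u_h^0=2\tau^{1/q}/|\Omega|$ gives $t=1/2$. Thus $\|u_h^0\|\to0$, while $\|u_h^1\|=\frac12\tau^{1/q-1/2}\to\infty$.

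## 5. Conclusions

The convexity inequality (2.5) holds with the same constant on every mesh. Restricted to the wrongly classified set $D$, it bounds the contraction factor of a step by an explicit function of $|D|$, once $|D|$ is small. Locally superlinear convergence of the active-set method follows because $|D|\to0$ near the solution. Under Assumption 1 and strict complementarity, $|D|$ is small uniformly on fine meshes, and this is mesh independence.
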